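\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\eop}{\hfill$\Box$\vskip 2ex}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Ji}{\mathcal{J}}
\newcommand{\Ki}{\mathcal{K}}
\newcommand{\Ai}{\mathcal{A}}
\newcommand{\Bi}{\mathcal{B}}
\newcommand{\Gi}{\mathcal{G}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\DP}{D_{\rm P}}
\newcommand{\DM}{D_{\rm M}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
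\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{Synthesis of Quantum Channels by CPTP Projections:\\ The Number of Hidden Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many levels must be added to a $d$-level quantum system, $d\geq2$, before every channel on it can be approximated by products of idempotent completely-positive trace-preserving maps. The added levels start and end empty, and no locality constraint is imposed. We show that the least total dimension is exactly $2d$. In that dimension two factors suffice, while with one level fewer an open set of channels is out of reach for any number of factors. If arbitrary time-dependent Lindblad dynamics are allowed, the least dimension is still $2d$ for $d\geq4$, but it drops to $3$ for qubits and to $5$ for qutrits. The obstruction persists at finite accuracy: for an explicit dephasing channel, the best infidelity attainable by Lindblad dynamics in dimension $2d-h$ is of order $(h/d)^5$ for $3\leq h\leq d$.
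\end{abstract}

\section{Introduction}

A dissipative process that is left to run until it converges implements an idempotent completely-positive trace-preserving (CPTP) map, or {\em CPTP projection}. These maps are convenient control primitives, since they need no accurate timing and repeating one of them does no harm. Ticozzi, Zuccato, Johnson and Viola \cite{TZJV} proposed to stabilize quantum states by alternating them. They proved that, if the projections share a full-rank fixed state, their cyclic product converges to the CPTP projection onto the common fixed points, as in the von Neumann-Halperin theorem \cite{halperin}.

In that setting, a product of projections is used to approximate another projection. It is natural to ask what else such products can do when no common fixed state is imposed. A product of idempotents other than the identity is singular, so some extra room is needed if every channel is to be reached. For functions and for linear maps very little is enough. Howie \cite{howie} proved that every non-bijective map of a finite set into itself is a product of idempotents, and Erdos \cite{erdos} proved the same for singular matrices. In both cases, one extra point or dimension makes idempotents universal. Our question is the quantum counterpart: {\em how many hidden levels must be added to a $d$-level system so that products of CPTP projections can approximate every channel on it?}

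Every CPTP projection is a limit of Lindblad evolutions, so the question is related to the theory of divisible channels. Wolf and Cirac \cite{WC} studied the channels that time-dependent Lindblad dynamics can approximate without enlarging the system. They showed that in every dimension some channels are excluded, and characterized the qubit case. Albert, Bradlyn, Fraas and Jiang \cite{ABFJ} embedded an arbitrary channel in the asymptotic projection of a Lindblad semigroup, acting on the direct sum of the input and output spaces. These results place the required total dimension between $d+1$ and $2d$, and we are not aware of better bounds. The notion of hidden states is borrowed from Wolpert, Kolchinsky and Owen \cite{WKO,OKW}, who introduced it for classical master equations and related it to products of idempotent functions. Korzekwa and Lostaglio \cite{KL} showed that quantum Markov dynamics implement every classical function without hidden states. In these last works the target is a stochastic matrix, whereas here its action on all density operators is prescribed.

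In this work we determine the required dimension, both for projections and for general Lindblad dynamics. The hidden levels start and end empty, and there is no constraint on locality or on the number of steps. Our results are the following.

\begin{itemize}
\item For products of CPTP projections, the least dimension that suffices for all channels is $2d$, for every $d\geq2$.

\item For Lindblad dynamics, the least dimension is $2d$ if $d\geq4$, and $2d-1$ if $d=2,3$. A generic channel with $k$ Kraus operators needs exactly $2d-4+k$ levels, for $k=2,3$ and any $d\geq2$, and for $k=4$ and $d\geq4$.

\item For an explicit mixture of two commuting unitaries, the least infidelity that Lindblad dynamics attain with $2d-h$ levels is of order $(h/d)^5$, for $3\leq h\leq d$. The lower bound also applies to projections. Thus a small error, fixed independently of $d$, already forces the dimension to be nearly doubled.
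\end{itemize}

The exact lower bounds are topological. Stopping a protocol at an intermediate time factors the target through the enlarged system. When the dimension is too small, so few factorizations exist that a protocol cannot pass from the initial one to the final one. The exceptions $d=2,3$ are topological as well: they come from a non-vanishing Chern class.

Section \ref{sec:prelim} defines the models and collects the facts we need on Kraus operators and CPTP projections. The constructions are given in Section \ref{sec:upper}, and the matching lower bounds in Section \ref{sec:lower}. Section \ref{sec:robust} treats finite accuracy. A dimension count, and the qubit case of one lower bound, are in the Appendix.

\section{Preliminary material}\label{sec:prelim}

\subsection{Models and realization notions}

Let $\Hi=\C^d$, $d\geq2$, and let $\M_d$ be the space of $d\times d$ matrices. A {\em channel} is a CPTP map. We write $\Id$ for the identity map and $\Ad_K(X)\equiv KXK^\dag$. For $D\geq d$ we regard $\Hi$ as a subspace of $\C^D$, whose remaining $D-d$ dimensions are the {\em hidden levels}. Let $\iota:\M_d\to\M_D$ be the inclusion, and fix a channel $\Ri:\M_D\to\M_d$ with $\Ri\iota=\Id$.

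We consider two semigroups of channels on $\M_D$:
\begin{align*}
\mathfrak{P}_D&\equiv\{\Ei_r\cdots\Ei_1:\ r\geq1,\ \Ei_j\text{ CPTP projections}\},\\
\mathfrak{M}_D&\equiv\{e^{\Li_r}\cdots e^{\Li_1}:\ r\geq1,\ \Li_j\text{ Lindblad generators}\}.
\end{align*}
The elements of $\mathfrak{M}_D$ are the propagators of switching Lindblad dynamics. Its closure contains the propagators of Lindblad equations with continuously varying generator.

\begin{defin}
For a channel $\Phi$ on $\M_d$, let $\DP(\Phi)$ be the least $D\geq d$ for which there is a sequence $T_m\in\mathfrak{P}_D$ with
\begin{equation}\label{eq:real}
\lim_{m\to\infty}T_m\iota=\iota\Phi.
\end{equation}
Define $\DM(\Phi)$ in the same way, with $\mathfrak{M}_D$ in place of $\mathfrak{P}_D$.
\end{defin}

For either model, the channels that can be realized in a given dimension form a closed set. A realization extends to any larger dimension: Lindblad operators and Hamiltonians are extended by zero, and a projection $\Ei$ is extended to the map $X\mapsto\Ei(X_{00})\oplus X_{11}$ on block matrices. If $\Ei$ is a CPTP projection, then $\Ei-\Id$ is a Lindblad generator and $e^{t(\Ei-\Id)}=\Ei+e^{-t}(\Id-\Ei)$. Hence
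\begin{equation}\label{eq:incl}
\mathfrak{P}_D\subseteq\overline{\mathfrak{M}_D},\qquad \DM(\Phi)\leq\DP(\Phi).
\end{equation}

\subsection{Kraus spans and regular channels}

The {\em Kraus span} of a completely positive (CP) map $\sum_i\Ad_{K_i}$ is $\spn\{K_i\}$. It can be identified with the range of the Choi matrix, and its dimension is the {\em Kraus rank} \cite{wolf}. The Kraus span of a sum of CP maps is the sum of their Kraus spans. The Kraus rank is lower semicontinuous, and along a convergent sequence whose terms and limit have equal Kraus rank, the Kraus spans converge.

We often use the following fact: a complex space of square matrices of dimension at least two contains a non-zero singular matrix, since the determinant has a zero on every projective line. Our lower bounds concern channels with few singular Kraus operators.

\begin{defin}
A subspace $\Ki\subseteq\M_d$ is {\em regular} if:
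\begin{itemize}
\item[(R1)] every non-zero element of $\Ki$ has rank at least $d-1$;
\item[(R2)] for every $x\neq0$, the spaces $\{K\in\Ki:Kx=0\}$ and $\{K\in\Ki:x^\dag K=0\}$ have dimension at most one.
\end{itemize}
A channel is regular if its Kraus span is.
\end{defin}

\begin{prop}\label{prop:generic}
Let $k\in\{2,3\}$ and $d\geq2$, or let $k=4$ and $d\geq4$. A channel whose Stinespring isometry $\C^d\to\C^d\otimes\C^k$ is Haar distributed is almost surely regular, with Kraus rank $k$.
\end{prop}

The proof is given in Appendix \ref{app:generic}.

\subsection{CPTP projections in dimension less than $2d$}

We call a CP map {\em thin} if it has a Kraus representation in which every operator has rank at most $d-1$. Equivalently, its Choi matrix has Schmidt number less than $d$ \cite{TH}. Thin maps form a closed cone, and the composition of a thin map with any CP map is thin. A unitary channel on $\M_d$ is not thin, and therefore neither is any channel close enough to it.

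\begin{lemma}\label{lem:shape}
Let $\Ei\neq\Id$ be a CPTP projection on $\M_D$, with $D\leq2d-1$, and assume that $\Ei$ is not thin. Then there is an orthogonal projector $P$, with $d\leq\rank P<D$, which commutes with every output of $\Ei$ and satisfies
\begin{equation}\label{eq:shape}
\Ei=\Ad_P+\,\Ei\Ad_{P^\perp}.
\end{equation}
\end{lemma}

\pf
By the structure theorem for fixed points \cite{TZJV,wolf}, there is a decomposition $\C^D=\bigoplus_\ell(\Hi_{S,\ell}\otimes\Hi_{F,\ell})\oplus\Hi_R$ such that the image $\fix(\Ei)$ consists of all operators $\bigoplus_\ell X_\ell\otimes\tau_\ell\oplus0$, for fixed states $\tau_\ell$. Let $\Pi_\ell$ project onto the $\ell$-th summand. The CP map
\[\Ei_0(X)\equiv\bigoplus_\ell\Tr_{F,\ell}(\Pi_\ell X\Pi_\ell)\otimes\tau_\ell\]
satisfies $\Ei=\Ei_0\Ei$, and it has Kraus operators of ranks $\dim\Hi_{S,\ell}$. Hence $\dim\Hi_{S,\ell}\geq d$ for some $\ell$. Since $D<2d$, for this $\ell$ we have $\dim\Hi_{F,\ell}=1$. Put $P=\Pi_\ell$. It commutes with the outputs of $\Ei$, and $P\neq I$ because $\Ei\neq\Id$.

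Since $\Ei\Ad_P=\Ad_P$, each Kraus operator $M_i$ of $\Ei$ has $M_iP$ proportional to $P$. After a unitary mixing, $M_1P=P$ and $M_iP=0$ for $i>1$. Trace preservation gives $PM_1=P$, so $M_1=P+M'$ with $M'=P^\perp M'P^\perp$. Now $\Ei(PXP^\perp)=PXM'^\dag$ commutes with $P$ for all $X$, which forces $M'=0$. This proves \eqref{eq:shape}.
\eop

\section{Realization methods}\label{sec:upper}

\subsection{Two alternating projections}

We start with the doubling construction. It is a minor variant of the one in \cite{ABFJ}, and a classical version appears in \cite{WKO}.

\begin{prop}\label{prop:double}
For every channel $\Phi$ on $\M_d$ there are CPTP projections $\Ei_1,\Ei_2$ on $\M_{2d}$ with $\Ei_2\Ei_1\iota=\iota\Phi$.
\end{prop}

\pf
In block form on $\Hi\oplus\Hi$, take $\Ei_1(X)=0\oplus(X_{00}+X_{11})$ and $\Ei_2(X)=(X_{00}+\Phi(X_{11}))\oplus0$.
\eop

It follows that $(\Ei_2\Ei_1)^n\iota=\iota\Phi^n$ for all $n$. Without a common full-rank fixed state, two alternating projections can thus reproduce any time-homogeneous quantum Markov chain of half the dimension.

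\subsection{Saving levels with Lindblad dynamics}

The next lemma allows us to ignore trace preservation at intermediate times. It is a form of the invariance of infinitesimal divisibility under filtering, due to Wolf and Cirac \cite{WC}. We prove the version that we need.

\begin{lemma}\label{lem:filter}
Let $\Ji$ be a CP map on $\M_D$, let $N\in\M_D$, and let $V:\Hi\to\C^D$ be linear. If $\Lambda=\Ad_Ne^{\Ji}\Ad_V$ is trace preserving, then $\Lambda=\lim_mT_m\iota$ for some $T_m\in\mathfrak{M}_D$.
\end{lemma}

\pf
We may assume that $N$ is invertible. Otherwise, take invertible $N_\epsilon\to N$ and replace $V$ by $VS_\epsilon^{-1/2}$, where $S_\epsilon=(\Ad_{N_\epsilon}e^{\Ji}\Ad_V)^\dag(I)\to I$. For $t\in[0,1]$ define
\[R_t\equiv\big[e^{(1-t)\Ji^\dag}(N^\dag N)\big]^{1/2}>0,\qquad \Gamma_t\equiv\Ad_{R_t}e^{t\Ji}\Ad_{R_0^{-1}}.\]
Then $\Gamma_0=\Id$ and $\Gamma_t^\dag(I)=I$. Moreover $\dot\Gamma_t=\Li_t\Gamma_t$, with
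\[\Li_t(X)=\Ad_{R_t}\Ji\Ad_{R_t^{-1}}(X)+C_tX+XC_t^\dag,\qquad C_t=\dot R_tR_t^{-1}.\]
Since $\Gamma_t$ is invertible and trace preserving, $\Tr\Li_t(X)=0$ for all $X$. So $\Li_t$ is a Lindblad generator, continuous in $t$, and $\Gamma_1\in\overline{\mathfrak{M}_D}$. The polar decomposition $N=UR_1$ gives $\Lambda=\Ad_U\Gamma_1\Ad_{R_0V}$. As $\Lambda$ is trace preserving, $R_0V$ is an isometry, and it extends to a unitary on $\C^D$. Unitary channels belong to $\mathfrak{M}_D$, so the claim follows.
\eop

\begin{prop}\label{prop:three}
Suppose that a channel $\Phi$ on $\M_d$ can be written as
\begin{equation}\label{eq:three}
\Phi=\Ad_K+\sum_i\Ad_{X_i}+\sum_j\Ad_{Y_j},\qquad X_ix=0,\quad y^\dag Y_j=0,
\end{equation}
for some non-zero $x,y\in\Hi$. Then $\DM(\Phi)\leq2d-1$.
\end{prop}

\pf
Write $\C^{2d-1}=\Hi\oplus\Hi'$. The operator $\sum_iX_i^\dag X_i$ has rank at most $d-1$, so it equals $S^\dag S$ for some $S:\Hi\to\Hi'$. Let $S^+$ be the pseudo-inverse. The operators $X_iS^+$ define a map that preserves the trace on $\ran S$. Complete it to a channel $\Theta$ from $\Hi'$ to $\Hi$, so that $\Theta\Ad_S=\sum_i\Ad_{X_i}$. The map $\Ei(X)=(X_{00}+\Theta(X_{11}))\oplus0$ is a CPTP projection.

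Next fix a unitary $U:y^\perp\to\Hi'$ and define
\[V\xi=(\xi,0),\qquad L_j(\xi,\eta)=(0,UY_j\xi),\qquad N(\xi,\eta)=(K\xi+U^{-1}\eta,\,S\xi).\]
The map $\Ji=\sum_j\Ad_{L_j}$ satisfies $\Ji^2=0$. Therefore $\Lambda=\Ad_Ne^\Ji\Ad_V$ has the Kraus operators $\xi\mapsto(K\xi,S\xi)$ and $\xi\mapsto(Y_j\xi,0)$. It is trace preserving, and $\Ei\Lambda=\iota\Phi$. We conclude by Lemma \ref{lem:filter} and \eqref{eq:incl}.
\eop

\begin{cor}\label{cor:upper}
If $\Phi$ has Kraus rank $k\in\{2,3,4\}$, then $\DM(\Phi)\leq2d-4+k$.
\end{cor}

\pf
For $k=4$ this follows from Proposition \ref{prop:double}. For $k=3$, a unitary mixing of the Kraus operators makes one of them singular. A second mixing, of the other two, makes another one singular. This gives \eqref{eq:three}.

Let $k=2$. By closedness it suffices to treat a dense set of channels. The span of two generic matrices has a basis of singular matrices $X_0,X_1$. Rescaling them, we may therefore assume that
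\[\Phi(\rho)=X_0\rho X_0^\dag+X_1\rho X_1^\dag+e^{-2s}\big(X_0\rho X_1^\dag+X_1\rho X_0^\dag\big),\qquad 0<s<\infty.\]
Identify $\C^{2d-2}$ with the external direct sum of two hyperplanes of $\Hi$, containing $\ran X_0$ and $\ran X_1$ respectively. Put $V\xi=(X_0\xi,X_1\xi)$, $\Ji=s\Ad_{I\oplus(-I)}$ and $N(u,v)=e^{-s/2}(u+v)\in\Hi$. Then $\Ad_Ne^\Ji\Ad_V=\iota\Phi$, and Lemma \ref{lem:filter} applies.
\eop

For $d=k=2$ no hidden level is needed, as was shown in \cite{WC}.

\subsection{Qubits and qutrits}

In the two smallest dimensions, the decomposition \eqref{eq:three} is available at full Kraus rank.

\begin{thm}[Qubit and qutrit channels]\label{thm:small}
If $d=2$ or $d=3$, every channel $\Phi$ on $\M_d$ satisfies $\DM(\Phi)\leq2d-1$.
\end{thm}

\pf
By closedness we may assume that $\Phi$ has linearly independent Kraus operators $K_1,\dots,K_{d^2}$. Define
\[\kappa(\xi,\eta)\equiv(\eta^\dag K_i\xi)_i\in\C^{d^2}.\]
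This vector is linear in $\xi$, antilinear in $\eta$, and non-zero whenever $\xi,\eta\neq0$. For $x,y\neq0$, let $Q$ be the orthogonal projector onto $\kappa(x,y)^\perp$. It depends only on the lines $[x],[y]$, and it does so continuously. For $\xi\perp x$ and $\eta\perp y$, set
\[s(x,y;\xi,\eta)\equiv\kappa(\xi,y)^\dag\,Q\,\kappa(x,\eta).\]
For fixed lines, $s$ is linear in $x\in[x]$ and in $y\in[y]$, and antilinear in $\xi$ and in $\eta$. Through the inner product it defines an element of $\Hom([x],x^\perp)\otimes\Hom([y],y^\perp)$. Hence $s$ is a continuous section of the bundle $\mathsf T_1\otimes\mathsf T_2$ over $\mathbb{CP}^{d-1}\times\mathbb{CP}^{d-1}$, where $\mathsf T_1,\mathsf T_2$ are the complex tangent bundles of the two factors.

A complex vector bundle with a nowhere-zero section has vanishing top Chern class \cite{BT}. The cohomology ring of the base is $\mathbb{Z}[u,v]/(u^d,v^d)$, and the total Chern classes of $\mathsf T_1,\mathsf T_2$ are $(1+u)^d$ and $(1+v)^d$. For $d=2$, the top class of $\mathsf T_1\otimes\mathsf T_2$ is $2u+2v\neq0$. For $d=3$, let $\alpha_1,\alpha_2$ be the Chern roots of $\mathsf T_1$, so that $\alpha_1+\alpha_2=3u$ and $\alpha_1\alpha_2=3u^2$. The top class is
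\[\prod_{i=1}^2(\alpha_i^2+3v\alpha_i+3v^2)=3v^2(\alpha_1^2+\alpha_2^2)+9v^2\alpha_1\alpha_2=36\,u^2v^2\neq0.\]
In both cases, $s$ vanishes at some point $([x],[y])$.

At this point the subspaces
\[\mathcal{U}=\{Q\kappa(x,\eta):\eta\perp y\},\qquad \mathcal{V}=\{Q\kappa(\xi,y):\xi\perp x\}\]
are orthogonal to each other and to $\kappa(x,y)$. Choose an orthonormal basis of $\C^{d^2}$ made of a multiple of $\kappa(x,y)$, a basis of $\mathcal U$, and further vectors. To each basis vector $e$ corresponds a new Kraus operator $K_e=\sum_i\bar e_iK_i$, with $\eta^\dag K_e\xi=e^\dag\kappa(\xi,\eta)$. If $e\in\mathcal U$, then $e$ is orthogonal to $\kappa(x,y)$ and to $\mathcal V$, so $y^\dag K_e=0$. If $e$ is one of the further vectors, it is orthogonal to $\kappa(x,y)$ and to $\mathcal U$, so $K_ex=0$. We have obtained \eqref{eq:three}, and Proposition \ref{prop:three} applies.
\eop

\noindent{\em Remark:} The bundle has rank $(d-1)^2$, and its base has complex dimension $2(d-1)$. The top Chern class therefore vanishes for $d\geq4$. We shall see that the conclusion of the theorem also fails for every such $d$.

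\section{Minimal dimensions}\label{sec:lower}

\subsection{Factorizations of a regular channel}

Let $\Phi$ be a channel on $\M_d$ with Kraus span $\Ki$. Suppose that $\Lambda:\M_d\to\M_D$ is a non-zero CP map, $\Psi:\M_D\to\M_d$ is a channel, and $\Phi-\Psi\Lambda$ is CP. Put $W\equiv\supp\Lambda(I)$. Let $\Ai\subseteq\Hom(\Hi,W)$ be the Kraus span of $\Lambda$, and let $\Bi\subseteq\Hom(W,\Hi)$ be the restriction to $W$ of the Kraus span of $\Psi$. Then
\begin{equation}\label{eq:pair}
\sum_{A\in\Ai}\ran A=W,\qquad\bigcap_{B\in\Bi}\ker B=\{0\},\qquad BA\in\Ki\quad\forall A\in\Ai,\ B\in\Bi.
\end{equation}
We write $a\equiv\dim\Ai$ and $b\equiv\dim\Bi$. These are the Kraus ranks of $\Lambda$ and of $\Psi\Ad_{\Lambda(I)}$, so both are lower semicontinuous functions of $(\Lambda,\Psi)$.

If $\Lambda$ is a channel and $\Psi\Lambda=\Phi$, we call $(\Lambda,\Psi)$ a {\em factorization} of $\Phi$. In this case the products $BA$ span $\Ki$, so $ab\geq\dim\Ki$.

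\begin{lemma}[Rank constraints]\label{lem:rank}
Let $\Ki$ be regular of dimension $k$, and let $\Ai,\Bi$ be non-zero spaces of linear maps satisfying \eqref{eq:pair}.
\begin{itemize}
\item[(i)] Every non-zero $A\in\Ai$ has rank at least $d-1$, and if equality holds then $\dim\Bi A=1$. Likewise, every non-zero $B\in\Bi$ has rank at least $d-1$, and if equality holds then $\dim B\Ai=1$.
\item[(ii)] The ranges of two linearly independent elements of $\Ai$ span at least $d$ dimensions. The common kernel of two linearly independent elements of $\Bi$ has codimension at least $d$.
\item[(iii)] Suppose that $a+b\geq k+2$. Then $\dim W\geq2d-2$. If also $\max(a,b)\geq3$, then $\dim W\geq2d-1$. If also $\min(a,b)\geq3$ and $d\geq3$, then $\dim W\geq2d$.
\item[(iv)] If $d\geq3$ and $\dim W\leq d$, then $\min(a,b)=1$.
\end{itemize}
\end{lemma}

\pf
Transposition preserves regularity and exchanges the roles of $\Ai$ and $\Bi$ in \eqref{eq:pair}. We use this symmetry throughout.

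(i) If $A\neq0$, then $BA\neq0$ for some $B$, and $\rank A\geq\rank BA\geq d-1$ by (R1). If $Ax=0$ with $x\neq0$, all of $\Bi A$ annihilates $x$, and (R2) applies.

(ii) Otherwise, two independent elements $A_1,A_2$ have the same range $R$, of dimension $d-1$. Choose $B$ with $BA_1\neq0$. By (R1), $B$ is injective on $R$. So $BA_1$ and $BA_2$ are independent, and their ranges lie in one hyperplane. This contradicts (R2).

(iii) The projective variety of product tensors in $\Bi\otimes\Ai$ has dimension $a+b-2\geq k$. It therefore meets the kernel of the multiplication map $\Bi\otimes\Ai\to\Ki$, which has codimension at most $k$ \cite{harris}. (This step is the complex case of Hopf's lemma on bilinear maps.) Thus $B_1A_1=0$ for some non-zero $A_1,B_1$, and
\begin{equation}\label{eq:sylv}
\dim W\geq\rank A_1+\rank B_1\geq2d-2.
\end{equation}

For the second claim, assume by symmetry that $b\geq3$. If $\rank A_1=d$, we are done by \eqref{eq:sylv}. Otherwise, by (i), the space $\Bi'\equiv\{B\in\Bi:BA_1=0\}$ has dimension $b-1\geq2$. Its common kernel contains $\ran A_1$, so (ii) gives $\dim W\geq(d-1)+d$.

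For the last claim, suppose that $\dim W\leq2d-1$. By \eqref{eq:sylv} and symmetry we may assume $\rank A_1=d-1$, so that again $\dim\Bi'\geq2$. The elements of $\Bi'$ factor through $W/\ran A_1$, which has dimension at most $d$. Hence some non-zero $B_2\in\Bi'$ is not surjective. By (i), $B_2$ has rank $d-1$ and annihilates a subspace of $\Ai$ of dimension $a-1\geq2$. Choose $A_2$ in this subspace, independent of $A_1$.

The space $\ker B_2$ has dimension at most $d$, and it contains $\ran A_1$ and $\ran A_2$. Every $B\in\Bi'$ vanishes on $\ran A_1$, so $\rank BA_2\leq1<d-1$. By (R1), $BA_2=0$. The common kernel of $\Bi'$ thus contains $\ran A_1+\ran A_2$. By (ii), its dimension and its codimension are both at least $d$, a contradiction.

(iv) Suppose that $a,b\geq2$. Since $\dim W\leq d$, some non-zero $A_1\in\Ai$ is not injective. By (i), $B_1A_1=0$ for some non-zero $B_1$. Then \eqref{eq:sylv} gives $\dim W\geq2d-2>d$.
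\eop

\begin{cor}\label{cor:clopen}
Let $\Phi$ be regular of Kraus rank $k\in\{2,3\}$, and fix $D$. Within the set of factorizations of $\Phi$ with $\dim W\leq2d-5+k$, the subset $\{a=1\}$ is open and closed.
\end{cor}

\pf
It is closed by lower semicontinuity. If $a=1$ then $b\geq k$, and the latter inequality persists nearby. A nearby point with $a\geq2$ would violate Lemma \ref{lem:rank}(iii).
\eop

\subsection{Lindblad dynamics}

The approximating sequence in \eqref{eq:real} may have unbounded rates and lengths. We handle this by passing to the limit on whole trajectories. Write $(\Lambda,\Psi)\preceq(\Lambda',\Psi')$ if there is a channel $\Gamma$ on $\M_D$ with $\Lambda'=\Gamma\Lambda$ and $\Psi=\Psi'\Gamma$.

\begin{lemma}\label{lem:chain}
Let $\Phi$ have Kraus rank $k$, and let $\DM(\Phi)\leq D$. Then there is a compact connected set $\mathcal C$ of factorizations of $\Phi$ through $\M_D$, any two of which are comparable under $\preceq$. It contains a point with $a=1$ and a point with $a=k$.
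\end{lemma}

\pf
Write each $T_m$ in \eqref{eq:real} as $T_m(1,0)$, where $T_m(t,s)$ is the propagator of a piecewise constant Lindblad generator on $[0,1]$. The curves
\[\mathcal C_m=\{(T_m(t,0)\iota,\ \Ri T_m(1,t)):0\leq t\leq1\}\]
are compact connected subsets of the compact space of pairs of channels. Such subsets form a compact space in the Hausdorff metric \cite{nadler}, so a subsequence converges to a compact connected set $\mathcal C$.

On $\mathcal C_m$ we have $\Psi\Lambda=\Ri T_m\iota\to\Phi$, so $\mathcal C$ consists of factorizations of $\Phi$. Any two points of $\mathcal C_m$ are comparable. This passes to the limit, because the channels $\Gamma$ range over a compact set. Finally, the limit points of the two ends have $\Lambda=\iota$ and $\Lambda=\iota\Phi$.
\eop

\begin{thm}[Regular channels]\label{thm:regular}
Let $\Phi$ be a regular channel on $\M_d$ of Kraus rank $k$, where $k\in\{2,3\}$, or $k=4$ and $d\geq4$. Then
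\[\DM(\Phi)=2d-4+k.\]
\end{thm}

\pf
The upper bound is Corollary \ref{cor:upper}. Suppose that $\DM(\Phi)\leq D=2d-5+k$, and take $\mathcal C$ from Lemma \ref{lem:chain}. For $k=2,3$, Corollary \ref{cor:clopen} contradicts the connectedness of $\mathcal C$.

Let $k=4$, so that $D=2d-1$. By Lemma \ref{lem:rank}(iii), the closed sets $\{a\leq2\}$ and $\{b\leq2\}$ cover $\mathcal C$. The first contains the point with $a=1$, and the second must contain the point with $a=4$. Hence they intersect. Since $ab\geq4$, their intersection is
\[\mathcal Z=\{F\in\mathcal C:a=b=2\}.\]
This set is closed, non-empty and different from $\mathcal C$. We reach a contradiction by proving that it is open.

Let $F\in\mathcal Z$. The multiplication map $\Bi\otimes\Ai\to\Ki$ is then bijective. By Lemma \ref{lem:rank}(i), every non-zero element of $\Ai$ or of $\Bi$ has rank $d$. Suppose that points $F^{(n)}\in\mathcal C\setminus\mathcal Z$ converge to $F$. By lower semicontinuity, after passing to a subsequence, either all of them have $a=2$, $b\geq3$, or all of them have $b=2$, $a\geq3$.

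In the first case the spaces $\Ai^{(n)}$ converge to $\Ai$. For large $n$, their non-zero elements therefore have rank $d$. In the second case, the same argument applied to $\Psi\Ad_{\Lambda(I)}$ shows that the non-zero elements of $\Bi^{(n)}$ have rank $d$. Fix such an $n$, and rename the two points $F,F^{(n)}$ as $F_1\preceq F_2$.

Let $\Gamma$ be a channel connecting them, and let $\Gi\subseteq\Hom(W_1,W_2)$ be the restriction of its Kraus span to $W_1$. The elements of $\Gi$ have trivial common kernel, their ranges span $W_2$, and
\[\Ai_2=\spn(\Gi\Ai_1),\qquad\Bi_1=\spn(\Bi_2\Gi).\]
Transposition preserves these relations and exchanges the two cases. So we may assume that $a_1=a_2=2$, that $b_1\neq b_2$, and that all non-zero elements of $\Ai_1$ and $\Ai_2$ have rank $d$.

If $\dim\Gi=1$, then $\Gi$ is spanned by a bijection and $b_1=b_2$, which is excluded. Thus $\dim\Gi\geq2$. Left multiplication embeds $\Gi$ in $\Hom(\Ai_1,\Ai_2)\simeq\M_2$, and the image contains a non-zero singular element. That is, $GA=0$ and $GA'\neq0$ for some $G\in\Gi$ and non-zero $A,A'\in\Ai_1$. It follows that
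\[\dim W_1\geq\rank A+\rank G\geq\rank A+\rank GA'=2d,\]
which is impossible. Hence $\mathcal Z$ is open.
\eop

\subsection{Products of CPTP projections}

For projections, the need for $2d$ levels already appears at Kraus rank three, in every dimension. The following discrete substitute for connectedness reduces the problem to a single step.

\begin{lemma}\label{lem:cross}
Let $\mathcal X$ be a compact metric space, and let $f$ be a continuous map from $\mathcal X$ to the channels on $\M_d$. Suppose that $f^{-1}(\Phi)$ is the disjoint union of closed sets $\mathcal U$ and $\mathcal U'$. For each $m$, let $x_{m,0},\dots,x_{m,r_m}\in\mathcal X$ have a common image $\Phi_m$, with $\Phi_m\to\Phi$. Assume that all limit points of $(x_{m,0})_m$ lie in $\mathcal U$, and all those of $(x_{m,r_m})_m$ lie in $\mathcal U'$. Then, along a subsequence, there are indices $t_m$ such that $x_{m,t_m}$ converges to a point of $\mathcal U$ and $x_{m,t_m+1}$ converges to a point of $\mathcal U'$.
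\end{lemma}

\pf
By compactness, the distance of $x_{m,t}$ from $f^{-1}(\Phi)$ tends to zero uniformly in $t$. Choose neighborhoods of $\mathcal U$ and $\mathcal U'$ with disjoint closures. For large $m$ the sequence stays in their union, starts in the first and ends in the second. Take a step at which it passes from the first to the second, and extract a convergent subsequence.
\eop

\begin{thm}[Projections at Kraus rank three]\label{thm:proj}
Let $d\geq2$, and let $\Phi$ be a regular channel on $\M_d$ of Kraus rank three which is not thin. Then $\DP(\Phi)=2d$.
\end{thm}

\pf
The upper bound is Proposition \ref{prop:double}. Suppose that \eqref{eq:real} holds with $D=2d-1$ and $T_m=\Ei_r\cdots\Ei_1\in\mathfrak P_D$, where the factors and their number depend on $m$. For large $m$ the channel $\Ri T_m\iota$ is not thin, so no factor is thin. After identity factors are dropped, each $\Ei_t$ has a projector $P_t$ as in Lemma \ref{lem:shape}. We treat $d\geq3$ here, and $d=2$ in Appendix \ref{app:qubit}.

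Let $\mathcal X$ be the set of triples $(\Lambda,P,\Psi)$ in which $\Lambda:\M_d\to\M_D$ and $\Psi:\M_D\to\M_d$ are channels, and $P$ is an orthogonal projector that commutes with all outputs of $\Lambda$, with $d\leq\rank P\leq2d-2$. This set is compact. Put $f(\Lambda,P,\Psi)=\Psi\Lambda$. The product $T_m$ gives the sequence
\[x_{m,t}=(\Ei_t\cdots\Ei_1\iota,\ P_t,\ \Ri\,\Ei_r\cdots\Ei_{t+1}),\qquad 0\leq t\leq r,\]
where $P_0$ is the projector onto $\Hi$.

For a triple in $f^{-1}(\Phi)$ we have
\begin{equation}\label{eq:split}
\Phi=\Psi\Ad_P\Lambda+\Psi\Ad_{P^\perp}\Lambda,
\end{equation}
and Lemma \ref{lem:rank} applies to each non-zero summand. Since $\rank P^\perp\leq d-1$, parts (i) and (ii) show that $\Ad_{P^\perp}\Lambda=\Ad_{A_1}$, where $A_1$ is zero or has rank $d-1$. They also show that the second summand of \eqref{eq:split} has Kraus rank at most one, and that it vanishes if $\rank P>d$. Let $a_P,b_P,W_P$ denote the data of the pair $(\Ad_P\Lambda,\Psi)$. It follows that $a_Pb_P\geq2$, and that $a_Pb_P\geq3$ if $\rank P>d$.

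Define $\mathcal U\equiv\{a_P=1\}\subseteq f^{-1}(\Phi)$, which is closed. It is also open in $f^{-1}(\Phi)$. Indeed, $\rank P$ is locally constant. Near a point of $\mathcal U$ with $\rank P=d$ we have $b_P\geq2$, so $a_P=1$ by Lemma \ref{lem:rank}(iv). Near a point of $\mathcal U$ with $\rank P>d$ we have $b_P\geq3$ and $\dim W_P\leq2d-2$, so $a_P=1$ by Lemma \ref{lem:rank}(iii).

The limit points of $x_{m,0}$ lie in $\mathcal U$. Those of $x_{m,r}$ do not: they have $\Lambda=\iota\Phi$, whereas on $\mathcal U$ the Kraus rank of $\Lambda$ is at most two. Apply Lemma \ref{lem:cross}, and pass to a limit of the connecting projections. We obtain triples $(\Lambda,P,\Psi)\in\mathcal U$ and $(\Lambda',Q,\Psi')\in f^{-1}(\Phi)\setminus\mathcal U$, and a channel $\Ei$, with
\[\Lambda'=\Ei\Lambda,\qquad\Ei=\Ad_Q+\,\Ei\Ad_{Q^\perp}.\]
Write $\Lambda=\Ad_{A_0}+\Ad_{A_1}$, with $A_0=PA_0$ and $A_1=P^\perp A_1$. Then
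\begin{equation}\label{eq:step}
\Phi=\Psi'\Ad_{QA_0}+\Psi'\Ad_{QA_1}+\Psi'\Ei\Ad_{Q^\perp}\Lambda.
\end{equation}
The last two terms are thin, so $QA_0$ has rank $d$.

We next observe that $A_1\neq0$ implies $Q^\perp A_1\neq0$. Otherwise $(QA_0)^\dag A_1=A_0^\dag A_1=0$. The range of $Q$ would then contain the orthogonal subspaces $\ran QA_0$ and $\ran A_1$, of total dimension $2d-1$, which is impossible.

If $\Ad_{Q^\perp}\Lambda=0$, this observation gives $A_1=0$. Then $\Lambda'=\Ad_{A_0}$, and the second triple belongs to $\mathcal U$, a contradiction. Hence $\Ad_{Q^\perp}\Lambda\neq0$. Parts (i) and (ii) of Lemma \ref{lem:rank}, applied to the last term of \eqref{eq:step}, show that $\rank Q=d$ and that $Q^\perp A_0$, $Q^\perp A_1$ are linearly dependent.

There is now a vector $x\neq0$ with $A_1x=Q^\perp A_0x=0$. If $A_1=0$, this holds because $\rank Q^\perp=d-1$. If $A_1\neq0$, then $Q^\perp A_0$ is a multiple of $Q^\perp A_1$, and we take $x\in\ker A_1$. All Kraus operators of the last two terms of \eqref{eq:step} annihilate $x$, so by (R2) they span at most one dimension. The first term thus has Kraus rank at least two.

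Since $QA_0$ is a Kraus operator of $\Ad_Q\Lambda'$, the second triple has $b_Q\geq2$. As $\rank Q=d$, Lemma \ref{lem:rank}(iv) gives $a_Q=1$. The second triple therefore belongs to $\mathcal U$, again a contradiction.
\eop

Channels satisfying these hypotheses exist for every $d\geq2$. By Appendix \ref{app:generic}, we can choose $K_1,K_2,K_3$ spanning a regular three-dimensional space, with $K_1$ invertible. Normalize $K_1,\epsilon K_2,\epsilon K_3$ to a channel by multiplying on the right by a positive definite matrix. This preserves regularity. As $\epsilon\to0$ the channel tends to a unitary one, so it is not thin for small $\epsilon>0$.

\subsection{Universal dimensions}

We can now answer the question posed in the Introduction.

\begin{thm}[Number of hidden levels]\label{thm:main}
For every $d\geq2$, the maxima over all channels on $\M_d$ are
\[\max_\Phi\DP(\Phi)=2d,\qquad
\max_\Phi\DM(\Phi)=\begin{cases}2d-1,&d=2,3,\\2d,&d\geq4.\end{cases}\]
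Each maximum is attained on a non-empty relatively open set of channels.
\end{thm}

\pf
The upper bounds are Proposition \ref{prop:double} and Theorem \ref{thm:small}. The lower bound for $\DP$ is Theorem \ref{thm:proj}. The one for $\DM$ follows from Theorem \ref{thm:regular} and Proposition \ref{prop:generic}, with $k=3$ for $d=2,3$ and $k=4$ for $d\geq4$. The channels realizable with one level fewer than the maximum form a closed set, which gives the last statement.
\eop

In particular, the maxima are also attained by channels of full Kraus rank. The two models already differ for simple qubit noise. Consider
\[\Phi(\rho)=p_0\rho+p_1\sigma_x\rho\sigma_x+p_2\sigma_z\rho\sigma_z,\qquad p_0>\tfrac12,\quad p_1,p_2>0,\quad p_0+p_1+p_2=1.\]
Its Kraus span is the space of symmetric matrices, which is regular. Its Choi state has overlap $p_0>1/2$ with a maximally entangled state, so $\Phi$ is not thin. Hence $\DM(\Phi)=3$ and $\DP(\Phi)=4$.

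\section{Robustness with respect to finite accuracy}\label{sec:robust}

The compactness arguments above do not estimate the error incurred when levels are missing. We now do so for an explicit channel, with constants that are independent of $d$. Label a basis of $\Hi$ by the $d$-th roots of unity, and set
\[\Phi_d(\rho)\equiv\tfrac12\big(\rho+Z\rho Z^\dag\big),\qquad Z\ket z=z\ket z.\]
Let $J(\cdot)$ be the normalized Choi state, and let $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$ be the fidelity. The least infidelity attainable with $2d-h$ levels is
\[\varepsilon(d,h)\equiv\inf_{T\in\mathfrak M_{2d-h}}\Big[1-F\big(J(T\iota),J(\iota\Phi_d)\big)\Big].\]
By Corollary \ref{cor:upper}, it vanishes for $h\leq2$.

\begin{thm}[Fifth-power law]\label{thm:five}
For all integers $3\leq h\leq d$,
\[\frac1{11}\Big(\frac{\lfloor h/3\rfloor}{d}\Big)^5\leq\varepsilon(d,h)\leq7\Big(\frac hd\Big)^5.\]
The lower bound also holds with $\mathfrak P_{2d-h}$ in place of $\mathfrak M_{2d-h}$.
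\end{thm}

\pf
{\em Lower bound.} By \eqref{eq:incl}, it suffices to consider $T\in\mathfrak M_D$, with $D=2d-h$. Let $\varepsilon$ be its infidelity, and put $\eta=\sqrt{2\varepsilon}$ and $m=\lfloor h/3\rfloor$. If $\eta>1/20$, then $\varepsilon>1/800$, which exceeds the claimed bound because $m/d\leq1/3$. Assume therefore that $\eta\leq1/20$.

Write $\lambda(\sigma)$ for the largest eigenvalue of a state $\sigma$. If two states have purifications at distance $\eta$, their values of $\lambda$ differ by at most $\eta$. We have $\lambda(J(\iota))=1$ and $\lambda(J(\iota\Phi_d))=1/2$, so Uhlmann's theorem \cite{NC} gives $\lambda(J(T\iota))\leq1/2+\eta$. By continuity, we can stop the evolution at an intermediate time and write $T\iota=\Psi\Lambda$, with $\lambda(J(\Lambda))=3/4$.

Dilate $\Lambda$ and $\Psi$ with environments $E_1$ and $E_2$. This gives a purification $\chi$ of $J(T\iota)$ on $R\otimes O\otimes E_1\otimes E_2$, where $R$ is the reference and $O$ the output. Its Schmidt rank across the cut $RE_1|OE_2$ is at most $D$, and its marginal on $E_1$ has largest eigenvalue $3/4$. By Uhlmann's theorem, there is a purification $\chi_*$ of $J(\iota\Phi_d)$ with $\|\chi-\chi_*\|=\eta$. Since $\Tr Z=0$, it has the form
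\[\chi_*=\frac1{\sqrt d}\sum_z\ket z_R\ket z_O\otimes\varphi_z,\qquad\varphi_z=\frac{\mu_0+z\mu_1}{\sqrt2},\]
with $\mu_0,\mu_1\in E_1\otimes E_2$ orthonormal. We use the same formula to define $\varphi_z$ on the whole unit circle.

We first show that some $\varphi_z$ is appreciably entangled. Let $\Pi$ project onto $\spn\{\mu_0,\mu_1\}$, and let $\omega_1,\omega_2$ be the marginals of $\Pi/2$. For rank-one projectors $p,q$ we have $p\otimes I+I\otimes q\leq I+p\otimes q$, whence $\lambda(\omega_1)+\lambda(\omega_2)\leq3/2$. Also $|\lambda(\omega_1)-3/4|\leq1/20$. Thus $\lambda(\omega_i)\leq0.8$ and $\Tr\omega_i^2\leq0.68$, for $i=1,2$.

On two copies of $E_1\otimes E_2$, let $\mathsf S_i$ swap the two copies of $E_i$. The linear entropy of entanglement of $\varphi_z$ is
\[g(z)\equiv1-\Tr\big[(\Tr_{E_2}\varphi_z\varphi_z^\dag)^2\big]=\|\zeta(z)\|^2,\qquad\zeta(z)\equiv(I-\mathsf S_1)^{1/2}\,\varphi_z\otimes\varphi_z.\]
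Here $\zeta$ is a vector polynomial of degree at most two. The average over the circle of the projector onto $\varphi_z\otimes\varphi_z$ is at least $\Pi_s/4$, where $\Pi_s=(\Pi\otimes\Pi)(I+\mathsf S_1\mathsf S_2)/2$. Consequently,
\begin{equation}\label{eq:gmax}
\max_{|z|=1}g(z)\geq\tfrac14\Tr[\Pi_s(I-\mathsf S_1)]=\tfrac14\big(3-2\Tr\omega_1^2-2\Tr\omega_2^2\big)\geq0.07.
\end{equation}

We next use the bound on the Schmidt rank. As a matrix across $RE_1|OE_2$, the vector $\chi_*$ is block diagonal, with blocks $\varphi_z/\sqrt d$. By the Eckart-Young theorem, $\eta^2$ is at least the sum of its squared singular values after the $D$ largest are removed. Suppose that $r_z$ values are removed from block $z$, and let $n_j$ be the number of blocks with $r_z=j$. From $\sum_zr_z\leq2d-h$ we get $2n_0+n_1\geq h$.

A block with $r_z=1$ contributes $(1-\lambda_z)/d$, where $\lambda_z$ is the largest squared Schmidt coefficient of $\varphi_z$. This is at least $g(z)/2d$, since $g(z)\leq1-\lambda_z^2$. A block with $r_z=0$ contributes $1/d$, which is at least $(g(z)+g(z'))/2d$ for any other root $z'$. As $h\leq d$, there is therefore a set $Y$ of $h$ distinct roots with
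\begin{equation}\label{eq:tail}
\eta^2\geq\frac1{2d}\sum_{z\in Y}g(z).
\end{equation}

List $Y$ in cyclic order as $z_1,\dots,z_h$, and form the $m$ disjoint triples $\{z_j,z_{j+m},z_{j+2m}\}$, $1\leq j\leq m$. Two points of a triple are at distance at least $2\sin(\pi m/d)\geq4m/d$. The Lagrange basis polynomials of a triple are thus bounded by $d^2/4m^2$ on the circle. Interpolating $\zeta$ and using the Cauchy-Schwarz inequality, we find
\[\max_{|z|=1}g(z)\leq\frac3{16}\Big(\frac dm\Big)^4\big[g(z_j)+g(z_{j+m})+g(z_{j+2m})\big].\]
Summing over $j$ and using \eqref{eq:gmax} and \eqref{eq:tail} gives
\[\varepsilon=\frac{\eta^2}2\geq\frac43\,(0.07)\Big(\frac md\Big)^5>\frac1{11}\Big(\frac md\Big)^5.\]

{\em Upper bound.} The channel $\Phi_d$ has the dilation $\ket z\mapsto\ket z\otimes\varphi_z$, where now
\[\varphi_z=\alpha_z\ket0+\beta_z\ket1,\qquad\alpha_z=\frac{1+z}2=e^{i\theta_z}|\alpha_z|,\quad\beta_z=\frac{1-z}2.\]
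Let $Y$ consist of $h$ roots closest to $1$, so that $|\beta_z|\leq\pi h/2d$ on $Y$. We save one level for each $z\in Y$ by replacing $\varphi_z$ with a coherent state.

Take an orthonormal basis of $\C^{2d-h}$ made of vectors $\ket{z,0}$ for all $z$, and $\ket{z,1}$ for $z\notin Y$. Put $V\ket z=\ket{z,0}$. For $z\notin Y$, define
\[L\ket{z,0}=\ket{z,1},\quad L\ket{z,1}=0,\qquad N\ket{z,0}=\alpha_z\ket z,\quad N\ket{z,1}=\beta_z\ket z.\]
For $z\in Y$, let $w_z=e^{-i\theta_z}\beta_z$ and define
\[L\ket{z,0}=w_z\ket{z,0},\qquad N\ket{z,0}=e^{i\theta_z-|w_z|^2/2}\ket z.\]
The map $\Lambda=\Ad_N\exp(\Ad_L)\Ad_V$ has the Kraus operators $NL^nV/\sqrt{n!}$, $n\geq0$. Hence it has the dilation $\ket z\mapsto\ket z\otimes\varphi'_z$, where $\varphi'_z=\varphi_z$ for $z\notin Y$, and
\[\varphi_z'=e^{i\theta_z-|w_z|^2/2}\sum_{n\geq0}\frac{w_z^n}{\sqrt{n!}}\ket n,\qquad z\in Y.\]
These are unit vectors, so $\Lambda$ is trace preserving and Lemma \ref{lem:filter} applies. For $z\in Y$ and $u=|\beta_z|^2\in[0,1]$,
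\[\varphi_z^\dag\varphi'_z=e^{-u/2}\big(\sqrt{1-u}+u\big)\geq\Big(1-\frac u2\Big)\Big(1+\frac u2-\frac{u^2}2\Big)\geq1-u^2.\]
The fidelity of the Choi states is at least the overlap $d^{-1}\sum_z\varphi_z^\dag\varphi_z'$ of their purifications. Therefore $\varepsilon(d,h)\leq(h/d)(\pi h/2d)^4\leq7(h/d)^5$.
\eop

\noindent{\em Remark:} Solving the lower bound for $h$ shows that, in either model, reaching $\Phi_d$ with infidelity at most $\varepsilon$ requires
\[D\geq(2-5\varepsilon^{1/5})\,d-2.\]
The infidelity is at most the trace distance of the Choi states \cite{NC}. The same requirement thus holds when $\varepsilon$ bounds half the diamond-norm error.

\section{Conclusions}

We have determined the dimension in which products of CPTP projections can approximate every channel on a $d$-level system. For functions and linear maps one extra dimension is enough. For quantum channels the space must be doubled, and at that point two projections suffice. Allowing all Lindblad dynamics lowers the worst-case dimension only for qubits and qutrits, and then by one level. On a register of two or more qubits, both models thus need as many hidden levels as one ancilla qubit provides.

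Several questions remain open. Our lower bounds apply in particular to the neighborhood projections of \cite{TZJV}, but our constructions use unconstrained maps. The number of hidden levels needed under a given quasi-locality constraint may therefore be larger. We have not determined whether projections alone attain the upper bound of Theorem \ref{thm:five}. Finally, the worst case occurs on an open set of channels, but our results do not give the dimension needed by a typical channel of full Kraus rank.

\appendix

\subsection{Regularity of generic Kraus spans}\label{app:generic}

We prove Proposition \ref{prop:generic}. Consider tuples $(K_1,\dots,K_k)\in\M_d^k$.

The matrices of rank at most $d-2$ form a variety of codimension four in $\M_d$ \cite{harris}. For a fixed $[c]\in\mathbb{CP}^{k-1}$, the tuples with $\rank\sum_ic_iK_i\leq d-2$ thus have codimension four. Since $k-1\leq3$, their union over $[c]$ is a proper algebraic subset. Outside this subset, the $K_i$ are linearly independent and (R1) holds.

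Next fix a two-dimensional subspace $S\subseteq\C^k$ and a line $[x]$. The requirement that $\sum_ic_iK_ix=0$ for all $c\in S$ imposes $2d$ independent linear conditions on the tuple. The pairs $(S,[x])$ form a projective variety of dimension $2(k-2)+d-1$. This is less than $2d$ exactly when $d>2k-5$, which holds in the stated cases. The same count applies to the transposed matrices. Hence (R2) also holds outside a proper algebraic subset.

A tuple of independent complex Gaussian matrices therefore almost surely spans a regular $k$-dimensional space. Multiplying on the right by $(\sum_iK_i^\dag K_i)^{-1/2}$ preserves regularity, and produces a Haar-distributed isometry.
\eop

\subsection{Proof of Theorem \ref{thm:proj} for qubits}\label{app:qubit}

Here $d=2$ and $D=3$. By Lemma \ref{lem:shape}, each factor of $T_m$ has the form
\[\Ei(X)=PXP+\bra eX\ket e\,\omega,\qquad P^\perp=\ket e\bra e,\]
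where $\omega$ is a state commuting with $P$. Put $p=\bra e\omega\ket e$. The identity $\Ei(\omega)=\omega$ gives $p\,\omega=p\ket e\bra e$. So either $\omega=\ket e\bra e$, and we call $\Ei$ a {\em pinching}, or $\omega$ is supported on $\ran P$, and we call $\Ei$ a {\em reset}.

Append to $T_m$ a reset onto $\Hi$, which does not affect \eqref{eq:real}. Cut the product after each reset. Every piece, or {\em run}, consists of zero or more pinchings followed by one reset. Initially, and at every cut, the evolved input is supported on a plane.

Let $\mathcal X$ be the compact set of pairs of channels $(\Lambda,\Psi)$ with $\rank\Lambda(I)\leq2$, and let $f(\Lambda,\Psi)=\Psi\Lambda$. By Corollary \ref{cor:clopen}, the set $\{a=1\}$ is open and closed in $f^{-1}(\Phi)$. Apply Lemma \ref{lem:cross} to the sequence of cuts. We obtain runs $\Gamma_m$, an isometry $V:\C^2\to\C^3$, and a factorization $(\Lambda',\Psi')$ of $\Phi$, such that
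\[\Gamma_m\Ad_V\to\Lambda',\qquad\rank\Lambda'(I)\leq2,\]
and $\Lambda'$ has Kraus rank at least two.

Write $\Gamma_m=\Ei_s\cdots\Ei_1$, with associated unit vectors $e_t$ and projectors $P_t$, and with final reset state $\omega$. Put $K_0=V$ and $K_t=P_tK_{t-1}$. Expanding the product gives
\[\Gamma_m\Ad_V(\rho)=K_s\rho K_s^\dag+\sum_{t=1}^s\bra{e_t}K_{t-1}\rho K_{t-1}^\dag\ket{e_t}\,\omega_t,\qquad\omega_t\equiv\Ei_s\cdots\Ei_t(\ket{e_t}\bra{e_t}).\]
For $j\geq2$, the restriction of $P_j$ to $\ran P_{j-1}$ has the singular values $1$ and $|\langle e_j|e_{j-1}\rangle|$. Since all factors but the last are pinchings, it follows that
\[\omega_t\geq\prod_{j=t+1}^s|\langle e_j|e_{j-1}\rangle|^2\;\omega\geq\det(K_s^\dag K_s)\,\omega.\]
Also $\sum_tK_{t-1}^\dag P_t^\perp K_{t-1}=I-K_s^\dag K_s$.

Pass to a subsequence along which $K_s\to K$ and $\omega\to\bar\omega$, and put $M=I-K^\dag K$. Then $\Lambda'=\Ad_K+\Theta$, where $\Theta$ is thin, $\Theta^\dag(I)=M$, and the map
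\begin{equation}\label{eq:dom}
\rho\mapsto\Theta(\rho)-\det(K^\dag K)\Tr(M\rho)\,\bar\omega
\end{equation}
is CP. Since $\Phi$ is not thin, $K$ has rank two. In particular, $\supp\Lambda'(I)=\ran K$.

Suppose that $M$ were invertible. By \eqref{eq:dom}, the Kraus span $\Ki$ of $\Phi$ would contain $v\xi^\dag$ for all $v\in\supp\Psi'(\bar\omega)$ and all $\xi\in\C^2$. This contradicts (R2). So $Mx=0$ for some $x\neq0$, and all Kraus operators of $\Theta$ annihilate $x$. Moreover $\Theta\neq0$, because $\Lambda'$ has Kraus rank at least two. By (R2), the Kraus span of $\Psi'\Theta$ is $\C K_x$, for a rank-one matrix $K_x$.

Let $\Bi$ be the Kraus span of $\Psi'$, and let $A\neq0$ be a Kraus operator of $\Theta$. Then
\[\Ki=\Bi K+\C K_x,\qquad\Bi A\subseteq\C K_x.\]
Since $\ran A\subseteq\ran K$, there is $x'\neq0$ with $Kx'\in\ran A$. Hence $\Ki x'\subseteq\ran K_x$, which is a line. As $\dim\Ki=3$, a subspace of $\Ki$ of dimension at least two annihilates $x'$. This contradicts (R2).
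\eop

\end{document}
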